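# Multivariate regression with errors in variables and exact responses: minimax rates beyond the harmonic mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate regression with ordinary smooth errors in the covariates when the responses are exact or nearly exact. We determine, up to logarithmic factors, the minimax pointwise risk over anisotropic Hölder classes as a joint function of the sample size and of the noise level of the responses. At noise level zero the rate is polynomially faster than the usual deconvolution rate. It is no longer governed by the harmonic mean of the smoothness indices, since the largest index enters separately. It also involves an integer optimization, which counts the branches of a level set of the regression function. The rate is attained by a wavelet minimum contrast estimator, with no smoothness assumption on the design density. Our bounds match for all smoothness indices when the degree of ill-posedness lies in $(3/2,7/2]$, which includes Laplace errors. For larger degrees they match outside an explicit interval of indices.

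**Keywords:** Anisotropic regression. Deconvolution. Measurement errors. Noiseless responses. Moment matching.

## 1 Introduction

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be independent observations from the model
$$Y_i=m(X_i)+s\varepsilon_i,\qquad W_i=X_i+\delta_i .$$
The covariate $X_i\in\mathbb R^d$ has an unknown density $f$, the error $\delta_i$ has a known density $g$, and $\varepsilon_i$ is standard normal. These three variables are independent. The level $s\in[0,1]$ is known and may be zero. The aim is to estimate $m(x)$ for $x\in(0,1)^d$. The case $s=0$ describes, for instance, a precise sensor whose position is poorly known.

For errors with degree of ill-posedness $\nu$ and a univariate function of smoothness $\beta$, Fan and Truong (1993) obtained the minimax rate $n^{-\beta/(2\beta+2\nu+1)}$. Related procedures are due to Fan and Masry (1992), Comte and Taupin (2007) and Delaigle, Fan and Carroll (2009). Our starting point is the work of Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017). They treat anisotropic classes in dimension $d$ and obtain, adaptively and up to a logarithm, the rate
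$$n^{-\bar\beta/(2\bar\beta+2\nu+1)},\qquad 1/\bar\beta=1/\beta_1+\dots+1/\beta_d. \tag{1}$$
As in density deconvolution (Comte and Lacour, 2013), the anisotropy acts only through $\bar\beta$.

The variance bound of Chichignoud et al. is proportional to $\|m\|_\infty^2+s^2$, so it does not improve when the responses become exact. This raises a question: how much of (1), including the role of $\bar\beta$, is due to the noise in the responses?

Without covariate errors, the passage from noisy to exact responses is understood; see DeVore et al. (2025). With covariate errors, Ioannides and Matzner-Løber (2009) and Zhou and Huang (2016) deconvolve the conditional law of the response in order to estimate its quantiles or modes, but that law is nondegenerate in their work. Genovese et al. (2012) deconvolve singular measures, with Gaussian noise in every coordinate. We know of no earlier minimax rate for the present model with $s=0$.

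To state the answer, put
$$\tau=\nu+\tfrac12,\qquad \rho=\min_{k\in\mathbb N}\max(k,\tau-k),\qquad \kappa=\min\Big(1,\frac{\rho}{\beta_{\max}}\Big),\qquad \beta_{\max}=\max_l\beta_l .$$
Under the conditions of Section 3, the minimax risk is, up to logarithmic factors and uniformly in $s$,
$$\phi(n,s)=\Big(\frac{s^2}{n}\Big)^{\frac{\bar\beta}{2\bar\beta+2\nu+1}}+n^{-\frac{\bar\beta}{2(1-\kappa)\bar\beta+2\nu+1}} . \tag{2}$$
For Laplace errors, $d=1$ and $s=0$, this is $n^{-\beta/\max(5,\,2\beta+2)}$, whereas (1) gives $n^{-\beta/(2\beta+5)}$.

The mechanism is the following. An exact response places $X$ on a level set of $m$. When $\kappa=1$, nearly constant functions are the hardest to estimate. When $\kappa<1$, the hardest functions have level sets with $k$ nearby branches, stacked along the smoothest direction. Given $Y$, these branches make $W$ a mixture with $k$ components, and $m$ can be moved without changing the first $2k-2$ moments of that mixture.

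Moment matching, and its converse through polynomials with double roots, come from the theory of finite mixtures (Lindsay, 1989; Heinrich and Kahn, 2018; Wu and Yang, 2020). Here they must be applied on a continuum of level sets of a function that has only finite smoothness. Our estimator follows the minimum distance principle, as in Yatracos (1985).

Section 2 constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 works out examples. The proofs are in Section 5.

**Notation.** We write $\mathcal Fh(t)=\int e^{-i\langle t,x\rangle}h(x)\,dx$. Products and quotients of vectors are taken coordinatewise. For $\beta>0$, let $\beta^-$ be the largest integer strictly smaller than $\beta$. The $C^\beta$ norm of a function on an interval is the maximum of the sup-norms of its derivatives of orders $0,\dots,\beta^-$ and of the $(\beta-\beta^-)$-Hölder constant of the last one. We fix a smooth function $K$ with $\mathbf 1_{[-1/2,1/2]}\le K\le\mathbf 1_{[-1,1]}$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $s$.

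## 2 The estimation procedure

### 2.1 Deconvolved distribution functions

We assume that $g(w)=\prod_l g_l(w_l)$ and that, for some $\nu>3/2$ and all $t\in\mathbb R$,
$$c_g(1+|t|)^{-\nu}\le|\mathcal Fg_l(t)|\le C_g(1+|t|)^{-\nu},\qquad |(\mathcal Fg_l)'(t)|\le C_g(1+|t|)^{-\nu}. \tag{3}$$
Laplace densities satisfy (3) with $\nu=2$. So do Gamma densities, with $\nu$ equal to their shape parameter when it exceeds $3/2$.

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ whose regularity and number of vanishing moments exceed $\tau+1$ (Härdle et al., 1998). Level $0$ consists of the translates of the father wavelet. Let $(\psi_\lambda)$ be the tensor product basis of $L^2(\mathbb R^d)$, and let $S_\lambda$ be the sum of the $d$ levels of $\psi_\lambda$. We keep only the indices $\lambda$ for which the support of $\psi_\lambda$ meets $[0,1]^d$.

Define $\mathcal D\psi$ by $\mathcal F(\mathcal D\psi)(t)=\mathcal F\psi(t)/\mathcal Fg(-t)$. Then $\mathbb E\,\mathcal D\psi_\lambda(x+\delta_1)=\psi_\lambda(x)$, and (3) gives
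$$\|\mathcal D\psi_\lambda\|_2\le C2^{\nu S_\lambda},\qquad \|\mathcal D\psi_\lambda\|_\infty\le C2^{\tau S_\lambda}. \tag{4}$$
We use deconvolved coefficients like those of Chichignoud et al., with each response replaced by an indicator:
$$\hat p_\lambda(y)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\le y\}\,\mathcal D\psi_\lambda(W_i).$$
Under the parameter $\theta=(m,f)$, the expectation of $\hat p_\lambda(y)$ is
$$p^\theta_\lambda(y)=\int\psi_\lambda(x)\,\mathbb P\big(m(x)+s\varepsilon_1\le y\big)f(x)\,dx .$$

### 2.2 Minimum contrast and selection rule

Define the contrast
$$\mathcal C_n(\theta)=\max_{\lambda:\,2^{S_\lambda}\le\sqrt n}\ \sup_{y\in\mathbb R}\ 2^{-\nu S_\lambda}\,|\hat p_\lambda(y)-p_\lambda^\theta(y)| .$$
Given a parameter set $\Theta$, let $\hat\theta=(\hat m,\hat f)\in\Theta$ minimize $\mathcal C_n$ up to $1/n$. For the sets used below, a universally measurable choice exists by the Jankov–von Neumann selection theorem.

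Given nested sets $\Theta_1\supset\dots\supset\Theta_J$, compute such a minimizer $\hat\theta_j$ in each of them. Let $\hat\jmath$ be the largest $j$ such that
$$\mathcal C_n(\hat\theta_j)\le(\Gamma+1)\sqrt{\log n/n},$$
with $\hat\jmath=1$ if there is none. Here $\Gamma$ is a tuning constant. The adaptive estimator is $\hat m_{\hat\jmath}$.

## 3 Rates of convergence

Fix constants with $0<C_1<\min(1,C_2)$.

**Definition 1.** Let $\vec\beta\in(0,\infty)^d$ and $L>0$. The set $\Theta(\vec\beta,L)$ consists of the pairs $(m,f)$ with the following properties.

- The function $m$ is measurable on $\mathbb R^d$. For each $l$, its $C^{\beta_l}$ norm is at most $L$ on every segment of $[0,1]^d$ parallel to the $l$-th axis.
- The density $f$ satisfies $f\le C_2$ on $\mathbb R^d$ and $f\ge C_1$ on $[0,1]^d$.

### 3.1 Upper bounds

The upper bounds use the following condition.

**(H)** Either $\nu\le7/2$, or none of the $\beta_l$ belongs to $(2,\nu+\frac12]$.

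In particular, (H) holds for every $\nu$ in the range $\vec\beta\in(0,1]^d$ of arXiv:1601.02762.

**Theorem 1.** Assume (3) and (H). Let $q\ge1$, let $\mathcal K\subset(0,1)^d$ be compact, and let $\hat m$ be the minimum contrast estimator over $\Theta(\vec\beta,L)$. For all large $n$ and all $s\in[0,1]$,
$$\sup_{\Theta(\vec\beta,L)}\mathbb E\sup_{x\in\mathcal K}|\hat m(x)-m(x)|^q\le C\,\phi\Big(\frac n{\log n},s\Big)^q .$$

**Theorem 2.** Assume (3). Let $\vec\beta^{(1)}\le\dots\le\vec\beta^{(J)}$ be ordered coordinatewise and satisfy (H), and let $\Theta_j=\Theta(\vec\beta^{(j)},L)$. If $\Gamma$ is large enough, then $\hat m_{\hat\jmath}$ satisfies the bound of Theorem 1 on every $\Theta_j$.

### 3.2 Lower bound

**Theorem 3.** Assume (3). Let $\vec\beta\in(0,\infty)^d$, $L>0$, $q\ge1$ and $x\in(0,1)^d$. If $\tau$ is not an even integer, then for all large $n$ and all $s\in[0,1]$,
$$\inf_{\tilde m}\sup_{\Theta(\vec\beta,L)}\mathbb E|\tilde m(x)-m(x)|^q\ge c\,\phi(n,s)^q,$$
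where the infimum is over all estimators. If $\tau$ is an even integer, the bound holds with $\phi(n\log n,s)$.

The regression functions in the proof satisfy the Hölder condition on all of $\mathbb R^d$. Thus the lower bound does not rely on irregular behaviour outside the cube.

**Remark 1.** Theorem 3 does not require (H). When (H) fails, the proof of Theorem 1 still applies with $\rho$ replaced by $2$, because only its case $k=1$ then occurs. At $s=0$ this still improves polynomially on (1), but it does not match Theorem 3. We leave that range open.

## 4 Examples

The two terms of (2) have the same order when $s$ is of order $s_n=\phi(n,0)^\kappa$. Making the responses more precise than $s_n$ brings no further gain. For Laplace errors we have $\rho=3/2$, and Theorems 1 and 3 give the following rates, up to logarithms.

| $\vec\beta$ | $\bar\beta$ | rate for $s=1$ | rate for $s=0$ | $s_n$ |
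|---|---|---|---|---|
| $1$ | $1$ | $n^{-1/7}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $2$ | $2$ | $n^{-2/9}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| $(2,2)$ | $1$ | $n^{-1/7}$ | $n^{-2/11}$ | $n^{-3/22}$ |
| $(6,6/5)$ | $1$ | $n^{-1/7}$ | $n^{-2/13}$ | $n^{-1/26}$ |

The last two classes have the same dimension and the same $\bar\beta$. They are equally hard with noisy responses, but not with exact ones.

Now let $d=1$ and $s=0$. For integer $\nu$ we have $\rho=(\nu+1)/2$, so under (H) the rate is
$$n^{-\beta/\max(2\nu+1,\;2\beta+\nu)} .$$
For smooth functions, the term $2\nu+1$ in (1) is therefore replaced by $\nu$.

Between integers, the dependence on $\nu$ has flat stretches. If $k\ge1$ is an integer and $\beta>2k+1$, the rate is $n^{-\beta/(2\beta+2k)}$ for every $\nu\in(2k-\frac12,2k+\frac12]$. On these intervals, a larger degree of ill-posedness costs nothing in the exponent.

## 5 Proofs

### 5.1 Proofs of theorems

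The propositions and lemmas used here are proved in Section 5.2. Set
$$\Phi(a)=\frac{a^{1+\tau/\bar\beta}}{s+a^\kappa}\quad(a>0),\qquad\Phi(0)=0,$$
$$D(\theta_0,\theta_1)=\sup_{\lambda,\,y}\,2^{-\nu S_\lambda}\,|p_\lambda^{\theta_1}(y)-p_\lambda^{\theta_0}(y)| .$$
Since $\kappa\le1$, we have $\Phi(ta)\le t^{\tau/\bar\beta}\Phi(a)$ for $0\le t\le1$. In particular, $\Phi$ is increasing.

#### 5.1.1 Proof of Theorem 1

Let $\theta$ be the true parameter and let $\epsilon_n=\sqrt{\log n/n}$. By Proposition 1, $\mathcal C_n(\theta)\le\Gamma\epsilon_n$ outside an event of probability at most $n^{-q\beta_{\max}}$. That event contributes at most $(2L)^qn^{-q\beta_{\max}}$ to the risk, which is negligible.

On its complement, $\mathcal C_n(\hat\theta)\le(\Gamma+1)\epsilon_n$. For the indices with $2^{S_\lambda}>\sqrt n$, every parameter $\theta'$ satisfies
$$2^{-\nu S_\lambda}|p^{\theta'}_\lambda(y)|\le C2^{-\tau S_\lambda}\le Cn^{-1/2}.$$
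Hence $D(\hat\theta,\theta)\le C\epsilon_n$.

Let $a=\sup_{\mathcal K}|\hat m-m|$. Proposition 2 gives $\Phi(ca)\le C\epsilon_n$. According to whether $s\ge a^\kappa$ or not, we obtain
$$a^{1+\tau/\bar\beta}\le Cs\epsilon_n\qquad\text{or}\qquad a^{1-\kappa+\tau/\bar\beta}\le C\epsilon_n .$$
In both cases $a\le C\phi(n/\log n,s)$. $\square$

#### 5.1.2 Proof of Theorem 2

The sets $\Theta_j$ are nested. Take $\Gamma$ from Proposition 1 with $N=q\beta^{(J)}_{\max}$. If $\theta\in\Theta_j$ and $\mathcal C_n(\theta)\le\Gamma\epsilon_n$, then $\hat\jmath\ge j$. Thus $\hat\theta_{\hat\jmath}$ belongs to $\Theta_j$ and has contrast at most $(\Gamma+1)\epsilon_n$. The preceding proof now applies. $\square$

#### 5.1.3 Proof of Theorem 3

Translate the coordinates so that the target point is $0$. Put $\varpi(w)=\prod_l(1+w_l^2)^{-1}$. For a signed measure $\pi$, set
$$\mathcal N(\pi)^2=\int(g*\pi)^2/\varpi .$$
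This quantity is multiplicative on tensor products.

Fix a density $f^\circ$ with $c\varpi\le f^\circ\le C_2$ that is equal to a constant $c_f\in(C_1,C_2)$ on the translated unit cube. By (3), the $g_l$ are continuous. Choose $\ell>0$ so that each $g_l$ is bounded below on some interval of length $5\ell$, and so that $[-\ell,\ell]^d$ lies in the cube.

Let $\varphi$ be smooth and compactly supported in $(-\frac12,\frac12)$, with $0\le\varphi\le\varphi(0)=1$. Fix an integer $p>\nu$ and define signs $e_i$ by
$$\sum_{0\le i<2^p}e_iz^i=\prod_{0\le j<p}(1-z^{2^j}).$$
These are the Prouhet–Thue–Morse signs (Allouche and Shallit, 1999). The polynomial has a zero of order $p$ at $1$, so the measure $\sum_ie_i\delta_{i+\omega}$ annihilates polynomials of degree less than $p$, for every $\omega$. Extend $\varphi$ and $e_i$ to vector arguments by taking products, and put $\Psi(x)=\sum_ie_i\varphi(x-i)$.

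For small $a>0$, let $h_l=a^{1/\beta_l}$ and $V=\prod_lh_l=a^{1/\bar\beta}$. We construct two pairs $(m_\pm,f_\pm)$. In each of them the Hölder norms are bounded independently of $a$, and $|m_+(0)-m_-(0)|\ge ca$. Multiplying $m_\pm$ by a small constant puts them in $\Theta(\vec\beta,L)$ and affects none of the bounds below.

Let $P_\pm$ be the laws of one observation. If $\chi^2(P_+,P_-)\le1/n$, the two-point method gives a minimax risk of at least $ca^q$ (Tsybakov, 2009, Theorem 2.2).

**First pair: nearly constant functions.** Take $f_\pm=f^\circ$ and
$$m_\pm(x)=\pm a\Psi(x/h)+a\sum_{i\in\mathbb Z^d\setminus\{0\}}(-1)^{i_1}\varphi(x/\ell-i).$$
For small $a$, the two terms have disjoint supports. For $\omega\in(-\frac12,\frac12)^d$, let $Q_\omega^\pm$ be the normal law with mean $\pm a\varphi(\omega)$ and variance $s^2$. Then
$$P_+-P_-=\int(g*\pi_\omega)\otimes(Q^+_\omega-Q^-_\omega)\,d\omega,\qquad \pi_\omega=c_fV\sum_ie_i\delta_{h(i+\omega)} .$$

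For all $w$ and $\omega$, there is an $i\ne0$, with $i_1$ of either prescribed parity, such that $|w-\ell(i+\omega)|\le C$ and $g(w-\ell(i+\omega))\ge c$. The second term of $m_\pm$ therefore gives
$$P_-\ge c\,\varpi\otimes\int(Q_\omega^++Q_\omega^-)\,d\omega .$$

Lemma 3, applied in each coordinate, yields $\mathcal N(\pi_\omega)\le CV^\tau$. The formula for the Hellinger distance between normal laws gives
$$\int\frac{(dQ^+_\omega-dQ^-_\omega)^2}{dQ^+_\omega+dQ^-_\omega}\le\frac{Ca^2}{(s+a)^2},$$
and this also holds at $s=0$. By Lemma 2,
$$\chi^2(P_+,P_-)\le C\Big(\frac{a^{1+\tau/\bar\beta}}{s+a}\Big)^2 .$$
We may thus take
$$a=c\Big[(s^2/n)^{\bar\beta/(2\bar\beta+2\tau)}+n^{-\bar\beta/(2\tau)}\Big].$$
This proves the theorem when $\kappa=1$, and gives the first term of (2) in all cases.

**Second pair: level sets with $k$ branches.** Suppose that $\kappa<1$ and, after relabelling, that $\beta_1=\beta_{\max}>\rho$. Choose an integer $k$ with $\rho=\max(k,\tau-k)$. Then $1\le k<\beta_1$. Adding noise cannot increase the $\chi^2$ divergence, so we may assume $s=0$.

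Let $T(\xi)=\xi(\xi-1)\cdots(\xi-k+1)$. For $v$ near $0$ and $0\le i<k$, let $\xi_i(v)$ be the solution of $T(\xi)=v$ near $i$, and put $w_i(v)=|\xi_i'(v)|$. Consider the map
$$(w_i,\xi_i)_{0\le i<k}\longmapsto\Big(\sum_iw_i\xi_i^j\Big)_{0\le j\le2k-1}.$$
By Hermite interpolation, its differential is invertible at distinct nodes and positive weights. Hence, for some $v_0\in(0,\frac12]$, there are smooth functions $\xi_i(v,\vartheta)$ and $w_i(v,\vartheta)>0$ on $[-v_0,v_0]^2$ with the following properties. They equal $\xi_i(v)$ and $w_i(v)$ at $\vartheta=0$. The measure
$$\varrho_{v,\vartheta}=\sum_iw_i(v,\vartheta)\,\delta_{\xi_i(v,\vartheta)}$$
has the same moments of orders $0,\dots,2k-2$ as $\varrho_{v,0}$, and its moment of order $2k-1$ is larger by $\vartheta$.

Integrate the monic polynomial $\xi\prod_{i=1}^{k-1}(\xi-i)^2$ against $\varrho_{0,\vartheta}$ and differentiate at $\vartheta=0$. This gives
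$$w_0(0)\,((k-1)!)^2\,\partial_\vartheta\xi_0(0,0)=1. \tag{5}$$

We now turn these measures into functions. Let $\varphi_0(v)=\varphi(v/v_0)$. For small $\vartheta$, the map $v\mapsto\xi_i(v,\vartheta\varphi_0(v))$ is a diffeomorphism of $[-v_0,v_0]$ onto an interval $I_i$ that does not depend on $\vartheta$. On $I_i$, let $T_\vartheta$ be its inverse and put
$$J_\vartheta(\xi)=w_i(v,\vartheta\varphi_0(v))\,|T_\vartheta'(\xi)|,\qquad v=T_\vartheta(\xi).$$
Outside the disjoint intervals $I_i$, put $T_\vartheta=T$ and $J_\vartheta=1$. These functions are smooth in $(\xi,\vartheta)$, with $T_0=T$ and $J_0=1$. The moment of order zero is preserved, so $\int(J_\vartheta-1)=0$. By (5), the derivative of $\vartheta\mapsto T_\vartheta(0)$ at $0$ is nonzero.

Write $x=(x_1,z)$ and $h'=(h_2,\dots,h_d)$. Set
$$\eta=a/h_1^k=h_1^{\beta_1-k},\qquad \vartheta_\pm(z)=\pm\eta\,\Psi(z/h').$$
Here $\Psi$ is taken in dimension $d-1$, and equals $1$ if $d=1$. Note that $\eta\to0$ as $a\to0$. Define
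$$m^\circ(x)=h_1^k\Big[K(x_1/\ell)\,T(x_1/h_1)+\big(1-K(x_1/\ell)\big)\sin(2\pi x_1/\ell)\Big],$$
$$m_\pm(x)=m^\circ(x)+h_1^k\,(T_{\vartheta_\pm(z)}-T)(x_1/h_1),\qquad f_\pm(x)=f^\circ(x)\,J_{\vartheta_\pm(z)}(x_1/h_1).$$

All derivatives of $m^\circ$ are bounded uniformly in $a$. Moreover, $m_\pm-m^\circ=aR_\pm(x/h)$, where the functions $R_\pm$ have a fixed compact support and uniformly bounded derivatives of each order. The Hölder norms are therefore bounded. For small $a$, the $f_\pm$ are admissible densities and $|m_+(0)-m_-(0)|\ge ca$.

Change variables from $x$ to $(v,\omega)$, where $m_\pm(x)=h_1^kv$ and $z=h'(i+\omega)$. We obtain
$$P_+-P_-=\iint(g*\pi_{v,\omega})\otimes\delta_{h_1^kv}\,dv\,d\omega,$$
$$\pi_{v,\omega}=c_fV\,(\varrho_{v,\vartheta}-\varrho_{v,-\vartheta})_{h_1}\otimes\sum_ie_i\delta_{h'(i+\omega)} .$$
Here $|v|\le v_0$, $\omega\in(-\frac12,\frac12)^{d-1}$ and $\vartheta=\eta\varphi_0(v)\varphi(\omega)$. The subscript $h_1$ denotes the image under $\xi\mapsto h_1\xi$.

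Every interval of length $5\ell$ contains a full period of the sine lying outside $(-\ell,\ell)$. The region $|x_1|\ge\ell$ therefore gives
$$P_-\ge c\,\varpi\otimes\int_{|v|\le v_0}\delta_{h_1^kv}\,dv .$$

Apply Lemma 3 in the first coordinate with $p=2k-1$ and $B=C\eta$, and in the other coordinates as for the first pair. If $\tau\neq2k$, we get
$$\mathcal N(\pi_{v,\omega})\le CV\eta\,h_1^{\min(2k,\tau)-1}(V/h_1)^{\tau-1}=C\,\frac{aV^\tau}{h_1^{\max(k,\tau-k)}}=Ca^{1-\kappa+\tau/\bar\beta}.$$
If $\tau=2k$, there is an additional factor $\sqrt{\log(1/a)}$. By Lemma 2, we may take for $a$ a small multiple of the second term of (2), with $n\log n$ in place of $n$ when $\tau=2k$. $\square$

### 5.2 Statements and proofs of auxiliary results

#### 5.2.1 Statements and proofs of propositions

**Proposition 1.** For every $N$ there is a $\Gamma$ such that
$$\mathbb P_\theta\big(\mathcal C_n(\theta)>\Gamma\sqrt{\log n/n}\big)\le n^{-N}$$
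for all large $n$, all $s$, and all $\theta=(m,f)$ with $f\le C_2$.

**Proof.** The density of $W_1$ is at most $C_2$. By (4), the summands of $\hat p_\lambda(y)$ have variance at most $C2^{2\nu S_\lambda}$ and modulus at most $C2^{\tau S_\lambda}$.

Choose at most $n$ points whose complement consists of open intervals, each of probability at most $1/n$ for $Y_1$. Apply Bernstein's inequality at these points, and also to the number of responses in each interval. There are polynomially many events to consider. Thus, with probability at least $1-n^{-N}$, each interval contains at most $C\log n$ responses, and
$$|\hat p_\lambda(y)-p^\theta_\lambda(y)|\le C2^{\nu S_\lambda}\Big(\sqrt{\frac{\log n}n}+2^{S_\lambda/2}\,\frac{\log n}n\Big)$$
at all the chosen points and for all $\lambda$ with $2^{S_\lambda}\le\sqrt n$.

Moving $y$ into the next open interval changes $\hat p_\lambda$ and $p_\lambda^\theta$ by at most $C2^{\tau S_\lambda}\log n/n$. The same holds for the leftmost interval, starting from $-\infty$. The claim follows since $2^{S_\lambda}\le\sqrt n$. $\square$

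The next two propositions are deterministic. Fix $\alpha\in(\tau,\tau+1)$ such that $\alpha\le\beta_l$ whenever $\beta_l>\tau$. An *atom* on an interval $I$ is a function $\chi$ supported in $I$ such that $v\mapsto\chi(|I|v)$ has $C^\alpha$ norm at most $1$. An atom on a box is a tensor product of atoms on its sides. We put $G_i(v)=v^ie^{-v^2/2}$ for $i=0,1$. Given two pairs $(m_0,f_0)$ and $(m_1,f_1)$, we write
$$\Delta F=\int F(x,m_1(x))f_1(x)\,dx-\int F(x,m_0(x))f_0(x)\,dx .$$

**Proposition 2.** Assume (H). Let $\theta_0,\theta_1\in\Theta(\vec\beta,L)$, and let $\mathrm d(x)$ be the distance from $x$ to the boundary of $[0,1]^d$ in the maximum norm. For all $x\in[0,1]^d$,
$$\Phi\big(\mathrm d(x)^{d\bar\beta}\,|m_1(x)-m_0(x)|\big)\le C\,D(\theta_0,\theta_1).$$

**Proof.** Let $x'$ maximize the argument of $\Phi$. We may assume that the maximum is positive. Put $\delta=\mathrm d(x')/2$ and $a=|m_1(x')-m_0(x')|$. On $x'+[-\delta,\delta]^d$ we have $|m_1-m_0|\le2^{d\bar\beta}a$.

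Consider the functions $m_i(x'+\delta\,\cdot)$ and $f_i(x'+\delta\,\cdot)$ on $[-1,1]^d$, exchanging the indices if necessary. By Lemma 1, they satisfy the assumptions of Proposition 3 below with $D=C\delta^{-d\tau}D(\theta_0,\theta_1)$. Therefore
$$\Phi\big((2\delta)^{d\bar\beta}a\big)\le(2\delta)^{d\tau}\,\Phi(a)\le C\,D(\theta_0,\theta_1).\qquad\square$$

**Proposition 3.** Assume (H). Let $m_0,m_1$ be defined on $[-1,1]^d$, with $C^{\beta_l}$ norm at most $L$ in each direction $l$, and let $C_1\le f_0,f_1\le C_2$. Suppose that $u=m_1-m_0$ satisfies $u(0)=a>0$ and $|u|\le Ma$. Suppose also that
$$\Big|\Delta\Big[\chi(x)\,G_i\Big(\frac{y-t}b\Big)\Big]\Big|\le D\,|B|^{1-\tau} \tag{6}$$
for every atom $\chi$ on a box $B\subset[-1,1]^d$, and all $i\in\{0,1\}$, $t\in\mathbb R$ and $b>2s$. Then $\Phi(a)\le CD$, where $C$ may depend on $M$.

**Proof.** We choose a small $\eta$, then a small $\zeta$, then a large $\Lambda$. Until they are fixed, $c$ and $C$ do not depend on them. Put
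$$\sigma=s+a^\kappa,\qquad h_l=(\eta a)^{1/\beta_l},\qquad B_0=\prod_l[-h_l,h_l],\qquad V=\prod_lh_l .$$
Since $a\le2L$, we have $a\le C\sigma$, and we may assume that every $h_l\le1/8$. It suffices to prove that
$$aV^\tau\le CD\sigma. \tag{7}$$

If $\beta_l\le1$, then $u$ varies by at most $C\eta a$ over a distance $h_l$ in direction $l$. If $\beta_l>1$, Taylor's formula and Markov's inequality for polynomials give $|\partial_lu|\le Ca^{1-1/\beta_l}$, so this variation is at most $C\eta^{1/\beta_l}a$. Hence, for small $\eta$,
$$u\ge a/2\quad\text{on }B_0 .$$

Let $\mathcal I_l$ denote Lagrange interpolation in the variable $x_l$ at $\beta_l^-+1$ equispaced nodes of $[-h_l,h_l]$. These operators are uniformly bounded on their intervals, and $|m_0-\mathcal I_lm_0|\le C\eta a$ when $|x_l|\le h_l$. Let $A$ be the oscillation of $m_0$ on $B_0$.

**Case 1: $A\le\Lambda\sigma$.** Put $P=\mathcal I_1\cdots\mathcal I_dm_0$, so that $|m_0-P|\le C\eta a$ on $B_0$. Take $t=m_0(0)$. Take $b=C\Lambda\sigma>2s$, large enough that $|m_0-t|$, $|m_1-t|$ and $|P-t|$ are at most $b$ on $B_0$. Define
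$$F(x,y)=\prod_lK(x_l/h_l)\,\big(y-P(x)\big)\,G_0\Big(\frac{y-t}b\Big).$$
On both graphs the last factor lies in $[e^{-1/2},1]$. Thus $\Delta F\ge(c-C\eta)aV\ge caV$ for small $\eta$.

Now write $y-P=(y-t)-(P-t)$ and expand $P-t$ in monomials of $x/h$. This expresses $F$ as a bounded number of functions of the form appearing in (6), with coefficients of modulus at most $Cb$. Hence $aV\le CbDV^{1-\tau}$, which is (7).

**Case 2: $A>\Lambda\sigma$.** We build a test function that extends far beyond $B_0$ in one direction. It nearly vanishes to second order on the distant branches of a level set of $m_0$, and only to first order on the branch inside $B_0$.

*Step 1: the local polynomial.* On some segment of $B_0$ parallel to an axis, the oscillation of $m_0$ is at least $A/d$. Relabel so that this is the first axis. Write $x=(x_1,z)$, $h=h_1$, $\beta=\beta_1$ and $Z=\prod_{l\ge2}[-h_l,h_l]$. Put
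$$\rho_1=\min(\rho,\beta),\qquad k=\rho_1^-,\qquad\gamma=\min(\beta,k+1).$$
Then $k<\rho_1\le\gamma$. Since $k<\rho\le\max(k,\tau-k)$, we also have $\tau-k\ge\rho_1$. Moreover, $h^{\rho_1}=(\eta a)^{\min(1,\rho/\beta)}\le a^\kappa$. Therefore
$$\max(h^\gamma,h^{\tau-k})\le\sigma. \tag{8}$$

Let $\bar m=\mathcal I_2\cdots\mathcal I_dm_0$. This function is a polynomial in $z$, and it has bounded $C^\beta$ norm in $x_1$ for $z\in Z$. Let $T$ be its Taylor polynomial of degree $k$ in $x_1$ at $0$. On $[-1,1]\times Z$,
$$|m_i-T|\le C(a+|x_1|^\gamma),\qquad i=0,1. \tag{9}$$
On $B_0$ the right-hand side is at most $C\sigma$. For large $\Lambda$, it follows that $k\ge1$, that the oscillation of $T$ on $B_0$ is at most $2A$, and that its oscillation on the chosen segment is at least $A/(2d)$. Set
$$\mu_j=\sup_{B_0}|\partial_1^jT|\le C,\qquad\Omega(r)=\sum_{j=1}^k\mu_jr^j .$$
By Markov's inequality, $cA\le\mu_1h\le\Omega(h)\le CA$.

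There are a point $x^*\in\frac12B_0$ and a constant $c_0\in(0,\frac12]$, depending only on the degrees, such that
$$|\partial_1^jT|\ge c_0\mu_j\quad\text{on }x^*+c_0B_0,\qquad1\le j\le k. \tag{10}$$
To see this, rescale $B_0$ to $[-1,1]^d$ and consider the polynomials $\partial_1^jT/\mu_j$ with $\mu_j\neq0$. They have sup-norm one and bounded degree. By compactness, their product has modulus at least $c$ at some point of the half-size cube. Each factor then has modulus at least $c$ at that point, and at least $c/2$ on a neighbourhood of fixed size.

*Step 2: the test function.* Let $\zeta\le c_0$ and put
$$\xi=x_1-x_1^*,\qquad t=T(x^*),\qquad b=\zeta A .$$
Let $r$ be the largest number in $(0,\frac14]$ such that $r^\gamma\le\zeta\,\Omega(r)$. The ratio $\Omega(r)/r^\gamma$ is decreasing, so this inequality also holds at all smaller radii. By (8), we have $b>2\sigma$ and $r\ge2h$ once $\Lambda$ is large in terms of $\zeta$.

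We distinguish two situations.

- If $k=1$, let $\tilde m$ be the Taylor polynomial of $\bar m$ of degree $\beta^-$ in $x_1$ at $0$.
- If $k\ge2$, then $\beta>2$ and $\rho>2$, hence $\nu>7/2$. Condition (H) then gives $\beta>\tau$. In this situation let $\tilde m=\bar m$.

In both situations,
$$|m_0-\tilde m|\le C\eta a\ \text{ on }B_0,\qquad|\partial_1^j(\tilde m-T)|\le C|x_1|^{\gamma-j}\ \text{ on }[-1,1]\times Z\quad(0\le j\le k). \tag{11}$$
Define
$$Q(x)=\frac{\tilde m(x_1,z)-\tilde m(x_1^*,z)}{\xi},\qquad K^*(z)=\prod_{l\ge2}K\Big(\frac{x_l-x_l^*}{\zeta h_l}\Big),$$
$$F(x,y)=K^*(z)\,K(\xi/r)\,Q(x)\,\big(y-\tilde m(x)\big)\,G_0\Big(\frac{y-t}b\Big).$$

Fix $z$ in the support of $K^*$. By Markov's inequality, (8) and (11),
$$|T(x_1^*,z)-t|+|\tilde m(x_1^*,z)-t|\le Cb. \tag{12}$$
Write
$$v_i=(m_i-t)/b,\qquad E_i=K(\xi/r)\,Q\,(m_i-\tilde m)\,G_0(v_i)\,f_i .$$
Then $\Delta F=\int K^*(z)\int(E_1-E_0)\,d\xi\,dz$.

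*Step 3: the region $|\xi|\le c_0h$.* This region lies in $B_0$, and $K(\xi/r)=1$ on it. By (10) and (11), for large $\Lambda$, the function $Q$ has the sign of $\partial_1T(x^*)$ and satisfies $cA/h\le|Q|\le CA/h$. Replacing $F$ by $-F$ if necessary, we assume that $Q>0$.

By (9), (10) and (12),
$$c\frac{|\xi|}{\zeta h}-C\le|v_i|\le C\frac{|\xi|}{\zeta h}+C .$$
The integral of $G_0(v_i)$ over this region therefore lies between $c\zeta h$ and $C\zeta h$. We also have $m_1-\tilde m\ge a/2-C\eta a$ and $|m_0-\tilde m|\le C\eta a$. Hence
$$\int_{|\xi|\le c_0h}(E_1-E_0)\,d\xi\ge(c-C\eta)\,ab\ge c\,ab \tag{13}$$
for small $\eta$. We now fix $\eta$.

*Step 4: the region $c_0h<|\xi|\le r$.* We show that, for $i=0,1$,
$$\int_{c_0h<|\xi|\le r}|E_i|\,d\xi\le C\zeta^{1/(2k)}\,ab. \tag{14}$$
Note that $|x_1|\le C|\xi|$ in this region.

Suppose first that $k=1$. Then $T$ is affine in $x_1$, with slope of modulus between $c_0\mu_1$ and $\mu_1$. We also have $b+|\xi|^\gamma\le C\zeta\mu_1|\xi|$. For small $\zeta$, (9), (11) and (12) give
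$$|v_i|\ge c\frac{|\xi|}{\zeta h},\qquad|Q|\le C\frac Ah .$$
Taylor's formula gives $|m_i-\tilde m|\le Ca(|\xi|/h)^\beta$. The integral in (14) is thus at most
$$CaA\int_{c_0}^\infty w^\beta e^{-cw^2/\zeta^2}\,dw\le C\zeta^2aA=C\zeta ab .$$

Suppose now that $k\ge2$. Then $|m_i-\tilde m|\le Ca$. By (12), $|\xi Q|\le Cb(1+|v_i|)$. Hence
$$|E_i|\le Cab\,\frac{e^{-v_i^2/4}}{|\xi|}.$$
Cover the region by the shells $R/2<|\xi|\le R$, with $R=2^{-j}r\ge c_0h$. The inequalities $\Omega(R)\ge\mu_1R$ and $\Omega(R)\ge(R/r)^k\Omega(r)$ imply
$$\epsilon_R:=\frac{b+R^\gamma}{\Omega(R)}\le C\zeta\Big(\frac hR+\Big(\frac Rr\Big)^{\gamma-k}\Big). \tag{15}$$

By (10), the polynomial $\xi\mapsto T-t$ has sup-norm at least $c\,\Omega(R)$ on $[-R,R]$. We use the Remez inequality (Borwein and Erdélyi, 1995): a polynomial of degree at most $k$ with sup-norm $S>0$ on an interval $I$ has modulus at most $\epsilon S$ only on a set of measure at most $4\epsilon^{1/k}|I|$. Consequently,
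$$|T-t|\ge\sqrt{\epsilon_R}\;\Omega(R)$$
on $[-R,R]$, outside a set of measure $CR\,\epsilon_R^{1/(2k)}$.

By (9), $|m_i-T|\le C\epsilon_R\Omega(R)$ on $[-R,R]$. Also $b\le\epsilon_R\Omega(R)$. So, for small $\zeta$, we have $|v_i|\ge\frac12\epsilon_R^{-1/2}$ outside the exceptional set. The shell therefore contributes at most $Cab\,\epsilon_R^{1/(2k)}$. Since $\gamma>k$, summing over the shells with (15) proves (14).

We now fix $\zeta$ so small that (13) dominates (14), and then fix $\Lambda$. Constants may depend on these choices from here on. Integrating in $z$ yields
$$\Delta F\ge c\,aA\,V/h. \tag{16}$$

*Step 5: decomposition into atoms.* By the definition of $r$ and the bound $\mu_j\le C$,
$$b\le A\le C\Omega(r)\le Cr^\gamma .$$
Expand $Q$ in monomials of the variables $(x_l-x_l^*)/h_l$, $l\ge2$. By Taylor's formula at $x_1^*$, each coefficient has the form
$$q(\xi)=\pi(\xi)+e(\xi)/\xi .$$
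Here $\pi$ is a polynomial and $e$ is the Taylor remainder of order $\beta^-$. If $k=1$, then $e=0$.

By (11), the derivatives $\partial_1^j\tilde m(x_1^*,z)$ are bounded by $C(\mu_j+h^{\gamma-j})$ for $1\le j\le k$. They are bounded by $C$ for $k<j\le\beta^-$, and such $j$ satisfy $j\ge\gamma$. Hence $|\pi|\le Cr^{\gamma-1}$ on $[-r,r]$.

Define the cost of a combination $\sum_jc_j\chi_j$ of atoms on intervals $I_j$ to be $\sum_j|c_j|\,|I_j|^{1-\tau}$. Let $q$ and $\tilde q$ be two of the coefficients. Their polynomial parts contribute a cost of at most $Cr^{\gamma-\tau}$ to $K(\xi/r)\,q$, and at most $Cr^{2\gamma-\tau}$ to $K(\xi/r)\,\xi q\tilde q$.

The remainders occur only when $\beta\ge\alpha>\tau$. To treat them, write, for $\xi\ne0$,
$$K(\xi/r)=\sum_{R=2^{-j}r,\ j\ge0}\big[K(\xi/R)-K(2\xi/R)\big].$$
Multiplied by the $R$-th bracket, $e/\xi$ is $CR^{\beta-1}$ times an atom on $[-R,R]$. Likewise, $\xi(q\tilde q-\pi\tilde\pi)$ multiplied by that bracket is $CR^\beta r^{\gamma-1}$ times an atom. Because $\beta>\tau$, the resulting series of costs converge. They are bounded by $Cr^{\gamma-\tau}$ and $Cr^{2\gamma-\tau}$ respectively.

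Finally, write
$$y-\tilde m(x)=b\,\frac{y-t}b-\xi Q(x)-\big(\tilde m(x_1^*,z)-t\big).$$
By (12), the last term is a polynomial in the rescaled variables with coefficients bounded by $Cb\le Cr^\gamma$. Applying (6) term by term, we obtain
$$\Delta F\le CD\,r^{2\gamma-\tau}\,(V/h)^{1-\tau}. \tag{17}$$

*Step 6: conclusion.* We have $r^\gamma\le\Omega(r)\le CA(r/h)^k$. Combining this with (16) and (17), and using $h\le r\le1$, we find
$$aV^\tau\le CD\,h^{\tau-k}\,r^{k+\gamma-\tau}\le CD\max(h^{\tau-k},h^\gamma).$$
By (8), this proves (7). $\square$

#### 5.2.2 Appendix

**Lemma 1.** Let $\theta_0,\theta_1\in\Theta(\vec\beta,L)$. Then (6) holds for all atoms on boxes $B\subset[0,1]^d$, with $D=C\,D(\theta_0,\theta_1)$.

**Proof.** Let $b'=\sqrt{b^2-s^2}$, so that $b'\ge b/2$. Put $H(y)=(b/b')^{i+1}G_i((y-t)/b')$. Gaussian convolution gives
$$G_i\Big(\frac{y-t}b\Big)=\mathbb E\,H(y+s\varepsilon_1)=-\int H'(v)\,\mathbb P(y+s\varepsilon_1\le v)\,dv .$$
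Since $\|H'\|_1\le C$, it follows that
$$\Big|\Delta\Big[\psi_\lambda(x)\,G_i\Big(\frac{y-t}b\Big)\Big]\Big|\le C2^{\nu S_\lambda}D(\theta_0,\theta_1).$$
By Parseval's identity, it remains to show that $\sum_\lambda2^{\nu S_\lambda}|\langle\chi,\psi_\lambda\rangle|\le C|B|^{1-\tau}$. This sum factorizes over the coordinates, so we may consider an atom on an interval $I$ with $|I|\le1$.

At a level $j$ with $2^j|I|\le1$, there are at most $C$ nonzero coefficients, each of modulus at most $C2^{j/2}|I|$. At a level with $2^j|I|>1$, there are at most $C2^j|I|$ of them. By the vanishing moments, each has modulus at most $C2^{-j/2}(2^j|I|)^{-\alpha}$. Since $\alpha>\tau$, the sum is at most
$$C|I|\sum_{j\ge0}2^{j\tau}\min\big(1,(2^j|I|)^{-\alpha}\big)\le C|I|^{1-\tau}.\qquad\square$$

**Lemma 2.** Let $Q_\omega$ be positive measures on $\mathbb R$, and let $R_\omega\in L^2(Q_\omega)$. Suppose that
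$$P_+-P_-=\int(g*\pi_\omega)\otimes(R_\omega Q_\omega)\,d\omega,\qquad P_-\ge c\,\varpi\otimes\int Q_\omega\,d\omega .$$
Then
$$\chi^2(P_+,P_-)\le c^{-1}\int\mathcal N(\pi_\omega)^2\,\|R_\omega\|^2_{L^2(Q_\omega)}\,d\omega .$$

**Proof.** Let $F(w,y)$ be bounded. Apply the Cauchy–Schwarz inequality for the measure $\varpi(w)\,dw\,Q_\omega(dy)\,d\omega$. This gives
$$\Big(\int F\,d(P_+-P_-)\Big)^2\le c^{-1}\int F^2\,dP_-\ \int\mathcal N(\pi_\omega)^2\,\|R_\omega\|_{L^2(Q_\omega)}^2\,d\omega .$$
Taking the supremum over $F$ proves the claim. $\square$

**Lemma 3.** Let $\pi$ be a signed measure on a fixed bounded interval. Suppose that it annihilates the polynomials of degree less than $p$, where $p\ge1$, and that
$$\Big|\int\chi\,d\pi\Big|\le B\big(\|\chi\|_\infty+\|\chi'\|_\infty\big)$$
for all smooth $\chi$ on that interval. Let $\pi_h$ be its image under $\xi\mapsto h\xi$, where $0<h\le1/2$. Then, for each $g_l$,
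$$\mathcal N(\pi_h)\le CB\,h^{\min(p,\,\tau-1)}\qquad\text{if }p\ne\tau-1 .$$
If $p=\tau-1$, the bound holds with an additional factor $\sqrt{\log(1/h)}$.

**Proof.** For $|t|\le1/h$, subtract from $e^{-ith\xi}$ and from $h\xi e^{-ith\xi}$ their Taylor polynomials of degree $p-1$ in $\xi$. For larger $|t|$, apply the assumption on $\pi$ directly. We obtain
$$|\mathcal F\pi_h(t)|+|(\mathcal F\pi_h)'(t)|\le\begin{cases}CB\,h^p(1+|t|)^p,&|t|\le1/h,\\ CB\,h|t|,&|t|>1/h.\end{cases}$$
Plancherel's identity and (3) then give
$$\mathcal N(\pi_h)^2\le CB^2\Big(h^{2p}\int_0^{1/h}(1+t)^{2p-2\nu}\,dt+h^2\int_{1/h}^\infty t^{2-2\nu}\,dt\Big).$$
Since $\nu>3/2$, the second term is of order $h^{2\nu-1}=h^{2(\tau-1)}$. Evaluating the first term completes the proof. $\square$
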